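# Gauss' principle in Lagrangian systems subject to unilateral constraints with sliding Coulomb's friction: How much friction does it tolerate?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lagrangian systems; unilateral constraint; Coulomb's friction; Gauss' principle; linear complementarity problem; Gauss–Seidel iterations; truncated variation

**Abstract**

Without friction, the acceleration of a unilaterally constrained system is the admissible acceleration closest to the free one. Sliding friction generally rules out every quadratic measure of closeness. We ask whether another measure, independent of the applied forces, can be used instead. The setting is a given state, a positive definite inertia matrix, and $m$ independent closed contacts, all sliding. Let $\varepsilon$ be the ratio of the largest friction coefficient to the well-posedness bound of Blumentals, Brogliato and Bertails-Descoubes.

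If the contact normals are orthogonal in the kinetic metric, Gauss' principle holds with a suitable norm when $\varepsilon\le c/\log(4m)$. For general normals it holds when $\varepsilon\le(9\kappa)^{-m}/16$, where $\kappa$ is the condition number of the frictionless Delassus' matrix. For large $m$ we construct systems for which no function works, not even a discontinuous one. They have orthogonal normals and $\varepsilon=O(1/\log m)$, or bounded $\kappa$ and exponentially small $\varepsilon$. The exact threshold is computed for a symmetric three-legged stool spinning upright.

## 1 Introduction

Gauss' principle selects the acceleration of a mechanical system by minimizing its deviation from the free acceleration. The function to be minimized is fixed once the state is known, and the same function serves for all applied forces. Moreau [13] extended the principle to frictionless unilateral constraints. Pozharitskii [15] allowed for dry friction when the normal reactions can be found independently of the friction coefficients. When they cannot, Ivanov [9] obtained a variational inequality.

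Blumentals, Brogliato and Bertails-Descoubes [2] treat sliding friction as a perturbation and give an explicit bound $\mu^u_{\max}$ under which the contact problem is well-posed. In [2, §3.3.2] they ask whether the acceleration then solves a minimization problem. They observe that symmetry is lost, and also arrive at a variational inequality.

Loss of symmetry, however, only excludes quadratic functions. This leaves a question which, to our knowledge, has not been studied: *does Gauss' principle survive with some other function, and on what fraction of the range $\mu<\mu^u_{\max}$?*

We show that it does survive small friction, with a norm. The guaranteed fraction is of exact order $1/\log m$ for kinetically orthogonal normals (Proposition 4). It is $e^{-\Theta(m)}$ for systems whose condition number is bounded by a large enough constant (Proposition 5). The principle can therefore fail far inside the range where Painlevé's paradoxes are excluded.

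Related questions arise in other fields. Mangasarian [12] studied complementarity problems that can be solved by one linear program. Our obstruction is a revealed preference cycle in the sense of Houthakker [8]; see [6] for obstructions to ordinal potentials of games. Norms adapted to oblique projections are used for the Skorokhod problem [5] and for asynchronous iterations [1]. The classical criterion for the latter is due to Chazan and Miranker [3]. In terms of the spectral norm it tolerates perturbations of order $m^{-1/2}$, and Section 3 reaches the optimal order $1/\log m$ for iterations without delays.

### 1.1 The contact problem with sliding friction

Fix a state $(q,\dot q)$ with $m$ closed unilateral contacts. Each has zero normal velocity and non-zero tangential velocity, of sign $\xi_i$. Let $M=M^T\succ0$ be the $n\times n$ inertia matrix. Let $N=\nabla h_{n,u}(q)$ have full column rank $m$, and let $H=H_{t,u}(q)$ collect the tangential directions. The contact problem is

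$$M\ddot q+F=(N-H[\mu\xi])\lambda,\qquad 0\le\lambda\perp N^T\ddot q+\dot N^T\dot q\ge0, \tag{1}$$

where $[\mu\xi]=\operatorname{diag}(\mu_i\xi_i)$. Put

$$A_n=N^TM^{-1}N,\quad A_t=N^TM^{-1}H,\quad T=M^{-1}(N-H[\mu\xi]),\quad A=N^TT=A_n-A_t[\mu\xi].$$

Then (1) is equivalent to

$$\ddot q+M^{-1}F=T\lambda,\qquad 0\le\lambda\perp A\lambda+w\ge0, \tag{2}$$

where $w=\dot N^T\dot q-N^TM^{-1}F$ ranges over $\mathbb R^m$ as $F$ ranges over $\mathbb R^n$. The bound of [2, Proposition 13] and the *friction ratio* are

$$\mu^u_{\max}=\frac{\sigma_{\min}(A_n)}{\sigma_{\max}(A_t)},\qquad \varepsilon=\frac{\max_i\mu_i}{\mu^u_{\max}}.$$

Thus $\|A-A_n\|_2\le\varepsilon\,\sigma_{\min}(A_n)$. We assume throughout that $A\succ0$, which holds if $\varepsilon<1$. Problem (2) then has a unique solution for every $w$ [4].

**Definition 1** A *Gauss function* is a function $Z:\mathbb R^n\to\mathbb R$ such that, for every $F\in\mathbb R^n$, the solution $\ddot q$ of (1) is the unique minimizer of

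$$z\mapsto Z(z+M^{-1}F)\quad\text{subject to}\quad N^Tz+\dot N^T\dot q\ge0 .$$

A *Gauss norm* is a Gauss function which is a norm.

The function may depend on the state and on the $\mu_i$. It may not depend on $F$, since otherwise the distance to the solution would always work. Without friction one may take $Z(r)=r^TMr$.

**Organization:** Section 2 gives an obstruction, a sufficient condition and an example. Sections 3 and 4 treat weakly and arbitrarily coupled normals. Appendix A proves an inequality used in Section 3.

### 1.2 Further notations

The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|_2$, and $\kappa(\cdot)$ is the spectral condition number. Logarithms are natural. Positive definite matrices need not be symmetric. We write $x^\pm=\max(\pm x,0)$ componentwise. For $S\subseteq\{1,\dots,m\}$, $\mathbb R^S$ is the space of vectors supported in $S$.

Set $R=A^{-1}\succ0$. The variables $y$ and $\lambda$ are always related by $y=A\lambda$, that is, $\lambda=Ry$.

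## 2 Gauss functions

In terms of the deviation $r=z+M^{-1}F$, the admissible set is $\{r: N^Tr+w\ge0\}$ and the actual deviation is $T\lambda$. The problem can be reduced to $\mathbb R^m$.

**Lemma 1** *Suppose that $\nu:\mathbb R^m\to\mathbb R$ has the following property.*

(G) *If $Ry\ge0$ has support $S$, then $y$ is the unique minimizer of $\nu$ on $\{y':y'_S\ge y_S\}$.*

*Then $Z(r)=\nu(N^Tr)+|r-TRN^Tr|$ is a Gauss function. The same is true if the last term is squared.*

**Proof:** Let $\lambda$ solve (2), with support $S$. Then $y_S=-w_S$, so every admissible $r$ satisfies $(N^Tr)_S\ge y_S$. Hence $Z(r)\ge\nu(y)=Z(T\lambda)$. Equality requires $N^Tr=y$ and $r=TRy=T\lambda$. ■

### 2.1 Quadratic functions

**Proposition 1** *A quadratic form which is a Gauss function exists if and only if $DA$ is symmetric for some positive diagonal matrix $D$.*

**Proof:** Let $r^TPr$ be a Gauss function, with $P=P^T$. Taking $w>0$ shows that $P\succ0$. Now choose $w$ such that $\lambda=e_j$ and only constraint $j$ is active. The KKT conditions give $PTe_j=d_jNe_j$ with $d_j>0$. Hence $A^TD=T^TPT$ is symmetric.

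Conversely, let $DA$ be symmetric. Then $D^{1/2}AD^{-1/2}$ is symmetric and similar to $A$, so it is positive definite. Therefore $DR$ is symmetric positive definite. The function $\nu(y)=y^TDRy$ has gradient $2D\lambda$, so it satisfies (G). ■

For three contacts this condition forces $A_{12}A_{23}A_{31}=A_{21}A_{32}A_{13}$, an equality which friction generally destroys.

### 2.2 An obstruction: cycles

For distinct $\lambda,\lambda'\ge0$, write $\lambda'\to\lambda$ if

$$(A\lambda)_i\le(A\lambda')_i\quad\text{whenever }\lambda_i>0.$$

Take $w=-\min(A\lambda,A\lambda')$ componentwise. Then $\lambda$ solves (2), while $T\lambda'$ is admissible and differs from $T\lambda$. So every Gauss function satisfies $Z(T\lambda)<Z(T\lambda')$. Consequently, **no Gauss function exists if the relation $\to$ has a cycle.**

It is easier to construct cycles without the sign constraint on $\lambda$. A *signed cycle* of a matrix $R$ is a sequence $y^0,\dots,y^p=y^0$, with $p\ge2$ and consecutive terms distinct, such that

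$$(Ry^t)_i\,(y^t_i-y_i^{t-1})\le0\qquad\text{for all }i\text{ and }1\le t\le p. \tag{3}$$

**Lemma 2** *Let $G=G^T\succ0$ and $E$ be matrices of order $k$, and let $\delta=\sigma_{\min}(G)$.*

*(i) There is a system with $k$ contacts such that $A_n=G$, $A=G+E$ and $\varepsilon=\|E\|_2/\delta$.*

*(ii) Suppose that $2\|E\|_2<\delta$ and that $(G+E)^{-1}$ has a signed cycle. For each $m\ge2k$ there is a system with $m$ contacts and no Gauss function, such that $\varepsilon=2\|E\|_2/\delta$ and $\kappa(A_n)\le2\kappa(G)$. If $G=I$, then $A_n=I$.*

**Proof:** (i) Take $q=(q_n,q_t)\in\mathbb R^{2k}$ with constraints $q_n\ge0$ and tangential velocities $\dot q_t=(1,\dots,1)$. Let all friction coefficients equal some $\mu>0$, and take

$$M^{-1}=\begin{pmatrix}G&-E/\mu\\-E^T/\mu&cI\end{pmatrix}$$

with $c$ large.

(ii) Let $\Sigma=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. Apply (i) to $\tilde G=\delta I+\Sigma\otimes(G-\delta I)$ and $\tilde E=\Sigma\otimes E$. One has $\sigma_{\min}(\tilde G)=\delta$, $\|\tilde G\|_2\le2\|G\|_2$ and $\|\tilde E\|_2=2\|E\|_2$. For $y=(G+E)\lambda$,

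$$(\tilde G+\tilde E)\binom{\lambda^+}{\lambda^-}=\binom{y+\delta\lambda^-}{-y+\delta\lambda^+}.$$

Along the signed cycle, $\lambda_i^t>0$ implies

$$y_i^t+\delta(\lambda_i^t)^-=y_i^t\le y_i^{t-1}+\delta(\lambda_i^{t-1})^-.$$

The corresponding inequality for the second block holds when $\lambda_i^t<0$. So the vectors $((\lambda^t)^+,(\lambda^t)^-)$ form a cycle of $\to$. If $m>2k$, append a diagonal block $\delta I$ to $\tilde G$ and a zero block to $\tilde E$. ■

**Example: Three orthogonal contacts** Let $A_n=2I$ and $A=I+C$, where $Ce_j=e_{j+1}$ with indices modulo 3. Then $\varepsilon=\|C-I\|_2/2=\sqrt3/2<1$ and $e_1\to e_2\to e_3\to e_1$. The contact problem is well-posed, but it has no Gauss function.

### 2.3 Construction of a Gauss norm

Let $L_Sy$ be the unique vector of $y+\mathbb R^S$ such that $(RL_Sy)_S=0$, and let $L_i=L_{\{i\}}$. Mechanically, $L_i$ cancels the normal force at contact $i$ and keeps the other normal accelerations fixed. A *release sequence* is a finite sequence $y^t=L_{i_t}y^{t-1}$, with the indices $i_t$ in any order.

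**Proposition 2** *Suppose that there is a constant $C$ such that every release sequence satisfies*

$$\sum_t|y^t-y^{t-1}|^2\le C|y^0|^2. \tag{4}$$

*Then a Gauss norm exists.*

**Proof:** Let $\nu(y)$ be the supremum of $(\sum_t|y^t-y^{t-1}|^2)^{1/2}$ over the release sequences starting at $y$. It is a finite supremum of seminorms, and

$$\nu(y)^2\ge|y-L_iy|^2+\nu(L_iy)^2. \tag{5}$$

If $\nu(y)=0$, then $L_iy=y$ for all $i$, so $y=0$. Thus $\nu$ is a norm.

By (5), a minimizer of $\nu$ on $y+\mathbb R^S$ is fixed by all $L_i$ with $i\in S$. Hence $L_Sy$ is the unique minimizer. In particular, by convexity, $\nu$ is strictly increasing in $y_i$ wherever $(Ry)_i>0$.

We now check (G). By convexity it is enough to consider $y'\ne y$ close to $y$, with $y'_S\ge y_S$. Near $y$ the components of $\lambda$ indexed by $S$ remain positive. Lower the coordinates $i\in S$ from $y'_i$ to $y_i$, one at a time, and call the result $y''$. Then $\nu(y'')\le\nu(y')$, strictly unless $y''=y'$. Moreover $y=L_{S^c}y''$, so $\nu(y)\le\nu(y'')$, strictly unless $y''=y$. Hence $\nu(y)<\nu(y')$.

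The function $Z$ of Lemma 1 is then a Gauss norm. ■

### 2.4 Example: The spinning stool

Consider a rigid body of mass $m_0$ with an axially symmetric inertia tensor and transverse moment $I_0$. It stands upright on a rough horizontal plane and spins about its axis. Relative to the center of mass, its feet are at $lu_j-he_3$, where $l,h>0$ and $u_j$ is the horizontal unit vector of angle $\theta_j=2\pi j/3$. The three friction coefficients equal $\mu$.

Foot $j$ slides along $t_j=e_3\times u_j$. Using the linear and angular velocities, the columns of $N$ and $H$ are $(e_3,-lt_j)$ and $(t_j,\,le_3+hu_j)$. Hence

$$A_{ij}=\frac1{m_0}+\frac{l^2}{I_0}\cos(\theta_j-\theta_i)+\mu\frac{lh}{I_0}\sin(\theta_j-\theta_i).$$

The frictional term is skew-symmetric, so the contact problem is well-posed for every $\mu$.

**Proposition 3** *The stool has a Gauss function if and only if $\mu<\sqrt3\,l/h$. This function can be chosen convex. It can be chosen to be a quadratic form only if $\mu=0$.*

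**Proof:** Put $\alpha_0=A_{ii}$ and $\alpha_\pm=A_{i,i\pm1}$. The case $\mu=0$ is classical, so let $\mu>0$. Then $\alpha_+>\alpha_-$, so $\alpha_+^3\ne\alpha_-^3$ and Proposition 1 excludes quadratic forms. If $\mu\ge\sqrt3\,l/h$, then $\alpha_+\ge\alpha_0$ and $e_3\to e_2\to e_1\to e_3$.

Suppose now that $\alpha_0>\alpha_+$. If $\lambda\ge0$ and $\lambda_j=0$, then

$$y_{j+1}-y_j=(\alpha_0-\alpha_+)\lambda_{j+1}+(\alpha_+-\alpha_-)\lambda_{j+2}\ge c|\lambda| \tag{6}$$

for some $c>0$.

On the plane $y_1=0$ one has $(y_2,y_3)^T=B(\lambda_2,\lambda_3)^T$, where the Schur complement $B$ is positive definite. Hence there is $\pi=(\pi_2,\pi_3)>0$ with $B^T\pi>0$ [4, §3.1]. On this plane,

$$\pi_2y_2+\pi_3y_3=(B^T\pi)_2\lambda_2+(B^T\pi)_3\lambda_3=\frac{(B^T\pi)_2\,y_2+\pi_3\det B\;\lambda_3}{B_{22}},$$

and there is a similar expression in $(\lambda_2,y_3)$.

Let $f_1=y_1+\tau(\pi_2y_2+\pi_3y_3)$, and define $f_2,f_3$ by cyclic shifts. For small $\tau>0$ and every $S\ni i$, the formulas above show that

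$$f_i=\sum_{j\in S}p_jy_j+\sum_{j\notin S}p_j\lambda_j$$

with all $p_j>0$. These coefficients depend on $i$ and $S$. Set $\nu=\max_if_i+L\sum_j\lambda_j^-$ with $L$ large.

Let $\lambda\ge0$ have support $S\neq\emptyset$. By (6), for small $\tau$ the maximum is attained at some $i\in S$. If $y'_S\ge y_S$, then

$$\nu(y')\ge\sum_{j\in S}p_jy_j'+\sum_{j\notin S}\big(p_j\lambda_j'+L(\lambda'_j)^-\big)\ge\nu(y).$$

Equality forces $y'_S=y_S$ and $\lambda'_{S^c}=0$, that is, $y'=y$. Finally, $f_1+f_2+f_3$ is a positive multiple of $\lambda_1+\lambda_2+\lambda_3$. So for large $L$, $\nu$ is positive away from $0$. This proves (G). ■

## 3 Systems with weakly coupled normals

Let $D=\operatorname{diag}(A_n)$ and $\omega=\|D^{-1/2}A_nD^{-1/2}-I\|_2$. The number $\omega$ vanishes exactly when the normals are orthogonal in the kinetic metric.

**Proposition 4**

*(i) If $\ \omega+\varepsilon\le\dfrac1{200\log(4m)}$, then a Gauss norm exists.*

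*(ii) For every $m\ge1100$ there is a system with $A_n=I$ and $\varepsilon\le\dfrac{2\pi}{\log\lfloor m/2\rfloor}<1$ which has no Gauss function.*

The difficulty in (i) is that release sequences are arbitrarily long. We need to measure paths in a way that is stable both under sampling and under linear maps, with constants independent of the length.

For a finite sequence $f=(f^0,\dots,f^p)$ in a Euclidean space and $r\ge0$, put

$$V_r(f)=\max_{t_0<\dots<t_k}\sum_{j=1}^k\big(|f^{t_j}-f^{t_{j-1}}|-r\big)^+,\qquad \Phi(f)=\int_0^\infty V_r(f)\,dr .$$

The quantity $V_r$ is the truncated variation [11]. The functional $\Phi$ is convex, even and homogeneous of degree two, so $\Phi^{1/2}$ is a seminorm. The definition also gives

$$\Phi(f\circ\tau)\le\Phi(f)\ \text{ for non-decreasing }\tau,\qquad \Phi(f)\ge\tfrac12\sum_t|f^t-f^{t-1}|^2. \tag{7}$$

The second inequality is an equality when $f$ has a single jump.

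For a sequence $y$ in $\mathbb R^m$ with coordinate sequences $y_i$, let $\|y\|_*^2=\sum_i\Phi(y_i)$. Appendix A shows that every $m\times m$ matrix $J$ satisfies

$$\|Jy\|_*\le39\log(4m)\,\|J\|_2\,\|y\|_*. \tag{8}$$

**Proof of Proposition 4:** (i) Condition (4) is unaffected by replacing $A$ with $D^{-1/2}AD^{-1/2}$. Since $D\succeq\sigma_{\min}(A_n)I$, we may therefore assume that $\|A-I\|_2\le\eta=\omega+\varepsilon$. Then $\|R-I\|_2\le\eta/(1-\eta)$, and the matrix $J=I-\operatorname{diag}(R)^{-1}R$ satisfies

$$\|J\|_2\le\frac{2\eta}{1-2\eta}\le\frac1{80\log(4m)}. \tag{9}$$

Consider a release sequence. If $i$ is released at time $t$, then $y_i^t=(Jy^t)_i$. Let $\tau_i(t)$ be the last time $\le t$ at which $i$ is released, or $0$ if there is none. Put $g_i^t=(Jy^{\tau_i(t)})_i$.

By (7), (8) and (9),

$$\|g\|_*\le\|Jy\|_*\le\tfrac12\|y\|_*.$$

The sequence $y_i-g_i$ equals $((I-J)y^0)_i$ before the first release of $i$, and vanishes from then on. Hence

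$$\|y\|_*\le\tfrac1{\sqrt2}|(I-J)y^0|+\tfrac12\|y\|_* .$$

It follows that

$$\sum_t|y^t-y^{t-1}|^2\le2\|y\|_*^2\le4|(I-J)y^0|^2,$$

and Proposition 2 applies.

(ii) Let $k=\lfloor m/2\rfloor$. Let $B$ be the skew-symmetric matrix of order $k$ with $B_{ij}=1/(j-i)$ for $i\ne j$. Hilbert's inequality [7] states that $\|B\|_2\le\pi$. Put $R=I+B/\log k$.

For $0\le j\le k$, let $y^j$ have its first $j$ entries equal to $1$ and the others equal to $-1$. Put $y^{k+j}=-y^j$. For $1\le j\le k$, step $j$ raises coordinate $j$ only, and

$$(Ry^j)_j=1-\frac1{\log k}\Big(\sum_{i=1}^{j-1}\frac1i+\sum_{i=1}^{k-j}\frac1i\Big)\le1-\frac1{\log k}\sum_{i=1}^{k-1}\frac1i\le0 .$$

The remaining steps follow by symmetry, so this is a signed cycle. Since $\|R^{-1}\|_2\le1$, the matrix $E=R^{-1}-I$ has norm at most $\pi/\log k$. Apply Lemma 2 with $G=I$. ■

**Remark 1** Release sequences are the Gauss–Seidel iterates for $Ry=0$, and $J$ is the Jacobi matrix. The proof bounds the quadratic variation of the iterates along every subsequence. So if $\|J\|_2\le1/(80\log(4m))$, Gauss–Seidel converges in every order that visits each index infinitely often.

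By (ii) and Proposition 2, estimate (4) can fail with $\|J\|_2=O(1/\log m)$. For comparison, the criterion of [3], which also allows delays, asks that the entrywise modulus of $J$ have spectral radius below one. In the worst case this requires $\|J\|_2=O(m^{-1/2})$.

## 4 Systems with arbitrarily coupled normals

Let

$$\chi=\max_j\,(A_n)_{jj}(A_n^{-1})_{jj}\in[1,\kappa(A_n)].$$

Equivalently, $\chi^{-1/2}$ is the sine of the smallest kinetic angle between one normal and the span of the others.

**Proposition 5**

*(i) If $\varepsilon\le\frac1{16}(9\chi)^{-m}$, then a Gauss norm exists.*

*(ii) There is an absolute constant $C$ such that, for all large $m$, some system with $\kappa(A_n)\le C$ and $\varepsilon\le C\,2^{-m/126}$ has no Gauss function.*

### 4.1 Proof of the sufficient condition

We use induction on the number of released contacts. This device is familiar for products of orthogonal projections, and (10) below is an oblique relative of the displacement estimates in [10].

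Let $\langle x,y\rangle=x^TA_n^{-1}y$, with norm $\|\cdot\|$. Since $A=A_n^{1/2}(I+E')A_n^{1/2}$ with $\|E'\|_2\le\varepsilon$, one has

$$x^TRy=\langle x,y\rangle+\beta(x,y),\qquad|\beta(x,y)|\le\eta\|x\|\|y\|,\qquad\eta=2\varepsilon.$$

Put $\Lambda_s=(9\chi)^{s/2}$, so that $\eta\Lambda_m^2\le1/8$.

Consider a release sequence $y^0,\dots,y^p$. Let $S$ be the set of released indices and $s=|S|$. Put

$$\Delta^t=y^t-y^{t-1},\qquad \mathcal D=\sum_t\|\Delta^t\|^2,\qquad u^t=y^t-L_Sy^0.$$

Then $u$ is a release sequence in $\mathbb R^S$ with the same increments. We claim that

$$\|u^0\|\le(\Lambda_s-1)\sqrt{\mathcal D},\qquad\Big|\sum_t\beta(\Delta^t,u^t)\Big|\le2\eta\Lambda_s^2\,\mathcal D. \tag{10}$$

Since $(\Delta^t)^TRu^t=0$, one has

$$\|u^{t-1}\|^2=\|u^t\|^2+\|\Delta^t\|^2+2\beta(\Delta^t,u^t).$$

So (10) implies

$$\|u^p\|^2+\tfrac12\mathcal D\le\|u^0\|^2. \tag{11}$$

There are finitely many sets $S$, so (11) gives (4) and proves (i).

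It remains to prove (10), which is trivial for $s=0$. Let $s\ge1$, $\Lambda=\Lambda_s$ and $\Lambda'=\Lambda_{s-1}\le\Lambda/3$. Cut the sequence into consecutive *complete blocks*, each ending as soon as it has released every index of $S$. A final incomplete block may be left over. Write $\mathcal D_B$ for the part of $\mathcal D$ contributed by a block.

*Complete blocks.* Let the block run from $u^a$ to $u^c$. Its last index $j$ is released only at its last step. Put $z=L_{S\setminus\{j\}}u^a$. The induction hypothesis and (11) give

$$\|u^a-z\|,\ \|u^{c-1}-z\|\le(\Lambda'-1)\sqrt{\mathcal D_B},\qquad\|u^c-z\|\le\Lambda'\sqrt{\mathcal D_B}.$$

Now $z\in\mathbb R^S$, $(Rz)_{S\setminus\{j\}}=0$ and $(Ru^c)_j=0$. Also $|z_j|\,\|e_j\|\le\sqrt\chi\,\|z\|$. Therefore

$$(1-\eta)\|z\|^2\le z^TRz=z_j\,e_j^TR(z-u^c)\le(1+\eta)\sqrt\chi\,\|z\|\,\|z-u^c\|.$$

Hence $\|z\|\le2\sqrt\chi\,\Lambda'\sqrt{\mathcal D_B}=\frac23\Lambda\sqrt{\mathcal D_B}$. It follows that

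$$\|u^a\|\le(\Lambda-1)\sqrt{\mathcal D_B},\qquad \|u^c\|\le\Lambda\sqrt{\mathcal D_B}.$$

Applied to the first block, this is the first inequality of (10). The contribution of the block to the sum in (10) is

$$\sum_{a<t<c}\beta(\Delta^t,u^t-z)+\beta(u^{c-1}-u^a,z)+\beta(\Delta^c,u^c).$$

Its modulus is at most $\eta\mathcal D_B(2\Lambda'^2+\frac43\Lambda'\Lambda+\Lambda)\le\eta\Lambda^2\mathcal D_B$.

*The incomplete block.* It starts at the end $u^c$ of a complete block and releases a set $S'\subsetneq S$. Put $z=L_{S'}u^c$. By induction, $u^c$ and $u^p$ lie within $\Lambda'\sqrt{\mathcal D}$ of $z$. So $\|z\|\le(\Lambda+\Lambda')\sqrt{\mathcal D}$. Splitting off $z$ as before bounds the contribution of this block by

$$2\eta\Lambda'^2\mathcal D_B+2\eta\Lambda'(\Lambda+\Lambda')\mathcal D\le\eta\Lambda^2\big(\mathcal D_B+\tfrac89\mathcal D\big).$$

Summing over all blocks proves (10). ■

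### 4.2 Proof of the obstruction: a gear train

We build a signed cycle out of $W$ wheels. Each wheel turns 63 times more slowly than the previous one and carries a much larger weight. A skew-symmetric term on the last wheel, tiny relative to that weight, keeps the whole train running.

*One wheel.* Let $k=63$, $\theta_j=\pi(j-32)/k$, $\rho=1/\sin(\pi/2k)$ and $d=\cot(\pi/2k)$. Then $40<d<\rho<40.2$ and $\rho^2=1+d^2$. For $x\in\mathbb R^k$ define

$$a=\sum_jx_j\cos\theta_j,\qquad b=\sum_jx_j\sin\theta_j,\qquad s=\sum_j(-1)^{j-1}x_j .$$

A *turn* starts at $(-1,\dots,-1)$. It raises $x_1,\dots,x_k$ continuously to $1$, one after another, and then lowers them to $-1$ in the same order. The second half of a turn is the negative of the first.

While $x_j$ is being raised,

$$s=(-1)^{j-1}x_j,\qquad a\cos\theta_j+b\sin\theta_j=x_j,\qquad a\sin\theta_j-b\cos\theta_j=d.$$

The first identity holds because $k$ is odd. The other two follow from $\sum_{i=1}^{k-1}\cos(\pi i/k)=0$ and $\sum_{i=1}^{k-1}\sin(\pi i/k)=d$. Throughout the turn, therefore,

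$$x^T\dot x=a\dot a+b\dot b=s\dot s,\quad a\dot b-b\dot a=d|\dot x|,\quad|\dot s|=|\dot x|,\quad|s|\le1,\quad|b|\le\rho. \tag{12}$$

Along successive edges, $s$ runs alternately from $-1$ to $1$ and back. Along successive half-turns, $a/\rho$ does the same, strictly monotonically.

*The train.* Let $y=(x^1,\dots,x^W)$, and write $a_\ell,b_\ell,s_\ell$ for the forms of wheel $\ell$. Start every wheel at $(-1,\dots,-1)$ and turn the first one. Let wheel $\ell+1$ travel one edge during each half-turn of wheel $\ell$, so that

$$g_\ell:=s_{\ell+1}-a_\ell/\rho=0 .$$

After $k^{W-1}$ turns of the first wheel, $y$ has described a closed polygonal path.

*The matrix.* Put $\phi_\ell=100^\ell/10$ and

$$Q(y)=\frac12\sum_{\ell=1}^W200^\ell\big(|x^\ell|^2+a_\ell^2+b_\ell^2\big)-\sum_{\ell=2}^W200^\ell s_\ell^2+\sum_{\ell=1}^{W-1}\Big(3\cdot200^{\ell+1}g_\ell^2-\phi_\ell\,b_\ell(a_\ell+2\rho g_\ell)\Big).$$

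Define $R$ by the bilinear identity

$$\dot y^TRy=\dot y^T\nabla Q(y)-\phi_W(a_W\dot b_W-b_W\dot a_W).$$

Along the path $g_\ell=0$. By (12), the part of $\dot y^TRy$ that comes from the velocity of wheel $\ell$ is

$$\begin{aligned}400\,s_1\dot s_1-\phi_1d\,|\dot x^1|&\le(400-10d)|\dot x^1|\le0&&(\ell=1),\\ -2\rho\phi_{\ell-1}b_{\ell-1}\dot s_\ell-\phi_\ell d\,|\dot x^\ell|&\le\phi_{\ell-1}(2\rho^2-100d)|\dot x^\ell|\le0&&(\ell\ge2).\end{aligned}$$

Only one coordinate of each wheel moves at a time. Hence $(Ry)_i\dot y_i\le0$ for every $i$, on every closed segment of the path. The vertices of the path thus form a signed cycle.

*Conditioning.* Since $\rho>40$ and $\phi_\ell\le200^\ell/20$,

$$200^{\ell+1}s_{\ell+1}^2\le2\cdot200^{\ell+1}g_\ell^2+\tfrac14\,200^\ell a_\ell^2,$$

$$\phi_\ell\,|b_\ell(a_\ell+2\rho g_\ell)|\le200^\ell\Big(\tfrac1{40}(a_\ell^2+b_\ell^2)+\tfrac18b_\ell^2+33g_\ell^2\Big).$$

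These give $2Q\ge\sum_\ell200^\ell|x^\ell|^2$. Each term of $Q$ involves at most two neighboring wheels $\ell$ and $\ell+1$, with coefficients $O(200^\ell)$. So $2Q\le C_0\sum_\ell200^\ell|x^\ell|^2$ with $C_0$ independent of $W$.

Pass to the variables $200^{\ell/2}x^\ell$, which preserves (3). Then $R=R_0+B$, where $R_0$ is symmetric, $B$ is skew-symmetric, and

$$I\preceq R_0\preceq C_0I,\qquad\|B\|_2\le63\,\phi_W\,200^{-W}\le7\cdot2^{-W}.$$

Take $G=R_0^{-1}$ and $E=R^{-1}-G=-R^{-1}BR_0^{-1}$. Then $\|E\|_2\le7\cdot2^{-W}$, $\sigma_{\min}(G)\ge1/C_0$ and $\kappa(G)\le C_0$. Lemma 2 with $W=\lfloor m/126\rfloor$ proves (ii), with $C=28C_0$. ■

## 5 Recapitulation

The table gives the largest friction ratio $\varepsilon$ up to which each property is guaranteed, as $m\to\infty$. In the last column, $\kappa_0$ is any fixed, sufficiently large constant.

| Property | Orthogonal normals | $\kappa(A_n)\le\kappa_0$ |
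|---|---|---|
| Well-posed contact problem [2] | at least $1$ | at least $1$ |
| A Gauss function exists | $\Theta(1/\log m)$ | $e^{-\Theta(m)}$ |
| A Gauss norm exists | $\Theta(1/\log m)$ | $e^{-\Theta(m)}$ |
| A quadratic Gauss function exists | $0$ | $0$ |

In both regimes, allowing arbitrary functions instead of norms does not change these orders.

The bounds are worst-case ones, and the systems attaining their order are constructed for that purpose. The two exponential bases in Proposition 5 do not match. The Gauss norm is given by a supremum, and no claim is made about the cost of evaluating it. Sticking contacts, redundant constraints and frictional bilateral constraints are not covered.

## A Truncated variation and linear maps

The seminorm $\Phi^{1/2}$ belongs to the real interpolation scale between sequences of bounded variation and bounded sequences. Logarithmic estimates for the geometry of such spaces go back to Pisier and Xu [14], and no novelty is claimed for the next lemma in that setting. We give a direct proof with explicit constants.

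**Lemma 3** *Every finite sequence $y$ in $\mathbb R^m$ satisfies*

$$\Phi(y)\le\log(4m)\,\|y\|_*^2,\qquad\|y\|_*^2\le1500\log(4m)\,\Phi(y).$$

Since $\Phi(Jy)\le\|J\|_2^2\,\Phi(y)$, inequality (8) follows.

**Proof:** *First inequality.* Fix $r>0$ and put $r_0=r/(2\sqrt m)$. Let $\delta\in\mathbb R^m$ satisfy $|\delta|>r$, and set $u_i=(|\delta_i|-r_0)^+$. Then $|u|\ge|\delta|-r/2>0$. The numbers $p_i=ru_i/(2|u|)$ are at most $r-r_0$, so

$$\sum_i\int_{r_0}^r(|\delta_i|-\sigma)^+d\sigma\ge\sum_i\Big(p_iu_i-\frac{p_i^2}2\Big)=\frac r2\Big(|u|-\frac r4\Big)\ge\frac r2(|\delta|-r).$$

Applying this to the increments of $y$ gives

$$V_r(y)\le\frac2r\sum_i\int_{r_0}^rV_\sigma(y_i)\,d\sigma.$$

Integration in $r$ produces the factor $2\log(2\sqrt m)=\log(4m)$.

*Second inequality.* Two facts will be used. First,

$$V_{r+r'}(f+g)\le V_r(f)+V_{r'}(g).$$

Second, if a scalar sequence $f$ takes the values $v_1,v_2,\dots$ on consecutive intervals, then $V_r(f)\le2\sum_j(|v_j|-r/2)^+$. Hence $\Phi(f)\le2\sum_jv_j^2$.

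For $k\in\mathbb Z$, let $z_{(k)}$ be the sequence that starts at $y^0$ and jumps to the current value of $y$ whenever it would otherwise be more than $2^k$ away from it. Let $n_k$ be its number of jumps. Then $V_r(y)\ge n_k(2^k-r)$. Integrating over $2^{k-1}<r<2^k$ and summing gives

$$\sum_k4^kn_k\le8\Phi(y).$$

Put $d_{(k)}=z_{(k)}-z_{(k+1)}$ and $e_k=4^k(n_k+n_{k+1})$. Then $\sum_ke_k\le10\Phi(y)$, and $y-y^0=\sum_kd_{(k)}$ is a finite sum. The sequence $d_{(k)}$ starts at $0$, is bounded by $3\cdot2^k$, and has at most $n_k+n_{k+1}$ jumps. Consequently

$$\|d_{(k)}\|_*^2\le18e_k,\qquad\sum_iV_0(d_{(k),i})\le6\sqrt m\,2^{-k}e_k. \tag{13}$$

Let $L$ be the least integer with $2^L\ge4\sqrt m$, so that $2\le L\le2.2\log(4m)$. Fix a residue class $\mathcal C$ modulo $L$ and let $f=\sum_{k\in\mathcal C}d_{(k)}$. The intervals $(2^{k-L+4},2^{k+4}]$, $k\in\mathcal C$, partition $(0,\infty)$.

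Let $r$ lie in the interval of index $k$. The terms of $f$ of index below $k$ have a sum bounded by $2^{k-L+2}\le r/4$, so $V_{r/2}$ vanishes on each coordinate of that sum. Thus

$$V_r(f_i)\le V_{r/2}(d_{(k),i})+\sum_{l\in\mathcal C,\ l>k}V_0(d_{(l),i}).$$

Integrate over the interval, sum over $i$ and $k$, and use (13). This gives

$$\|f\|_*^2\le\Big(36+96\sqrt m\cdot\tfrac43\,2^{-L}\Big)\sum_{k\in\mathcal C}e_k\le68\sum_{k\in\mathcal C}e_k .$$

The triangle and Cauchy–Schwarz inequalities over the $L$ classes yield

$$\|y\|_*^2\le680L\,\Phi(y)\le1500\log(4m)\,\Phi(y).\qquad ■$$
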